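# Quantum Rényi and Tsallis Entropies from Canonical Purifications: Lower Bounds and the Half-Integer Exception

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how far the entropy estimators of Chen and Wang (2026) can be improved when each sample of a $d$-dimensional state $\rho$ is replaced by its canonical purification $|\sqrt\rho\rangle\!\rangle$. For fixed order $\alpha$ and sufficiently small additive error $\varepsilon$, we prove the following.

- For $\alpha=\frac12,\frac32,\frac52,\dots$, the Rényi entropy takes $\Theta(d^{2-2/\lceil\alpha\rceil}/\varepsilon^{2/\lceil\alpha\rceil}+d^{|1-1/\alpha|}/\varepsilon^2)$ copies. At constant error, orders $\frac12$ and $\frac32$ cost $\Theta(d)$ copies, against $\widetilde\Theta(d^3)$ and $\widetilde\Theta(d^2)$ samples of $\rho$.
- For integer $\alpha\ge2$, the same formula holds, so the purification saves only a constant factor.
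- For every other order, it saves at most a polylogarithmic factor. Our bounds match up to constants for Tsallis entropy with $\alpha<1$, and for Rényi entropy when $\varepsilon\le\log^{-4\alpha}d$. For larger $\varepsilon$, the Rényi bounds match up to $O(\log^4d)$.

These results extend the lower bounds of Acharya, Issa, Shende, and Wagner (2017) and, up to logarithmic factors, those of Wang (2026) to a stronger input model, at exactly the orders where this is possible.

## 1 Introduction

The quantum Rényi and Tsallis entropies of a $d$-dimensional state $\rho$ are

$$\mathrm S^{\mathrm R}_\alpha(\rho)=\frac{\log F}{1-\alpha},\qquad \mathrm S^{\mathrm T}_\alpha(\rho)=\frac{F-1}{1-\alpha},\qquad F=\operatorname{tr}(\rho^\alpha),$$

with the von Neumann entropy $\mathrm S(\rho)$ at $\alpha=1$. The number of samples of $\rho$ needed to estimate them to additive error $\varepsilon$ is now nearly known. Write $V=d^{|1-1/\alpha|}$ for $\alpha\ne1$, and $V=\log^2d$ for $\alpha=1$.

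- **Integer $\alpha\ge2$.** The Rényi entropy takes $\Theta(d^{2-2/\alpha}/\varepsilon^{2/\alpha}+V/\varepsilon^2)$ samples [AISW20].
- **Non-integer $\alpha$.** Chen and Wang [CW26] estimate the Rényi entropy with $O(d^{\max\{2,1+1/\alpha\}}/\varepsilon^{1/\alpha}+V/\varepsilon^2)$ samples. For Tsallis entropy with $\alpha<1$, the factor $V$ becomes $d^{2-2\alpha}$. Both bounds are optimal up to polylogarithmic factors [Wan26a].
- **$\alpha=1$.** The complexity is $\Theta\big(\frac{d^2}{\varepsilon\log^2d\,\max\{1,\varepsilon\log^2d\}}+\frac V{\varepsilon^2}\big)$ [CGW26, Wan26a].

A polynomial improvement therefore requires a stronger input. The estimator of [CW26] for $\alpha>1$ suggests one. It turns its samples into copies of a random purification $|M\rangle\!\rangle=\sum_{i,l}M_{il}|i\rangle|l\rangle$, and then estimates the Schatten norm $\|M\|_{2\alpha}$. Arbitrary or random purifications are no more useful than $\rho$ itself [CWZ24, TWZ25]. That argument does not cover the *canonical purification* $M=\sqrt\rho$, which for a Gibbs state is the thermofield double. Discarding half of $|\sqrt\rho\rangle\!\rangle$ gives $\rho$, so all the upper bounds above remain valid with this input. The lower bounds do not carry over.

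We show that the canonical purification gives a polynomial saving for Rényi entropy if and only if $\alpha$ is a *half-integer*, meaning that $2\alpha$ is odd.

Let $\mathsf N^{\mathrm R}_\alpha$ and $\mathsf N^{\mathrm T}_\alpha$ be the least numbers of copies of $|\sqrt\rho\rangle\!\rangle$ from which a joint measurement estimates the respective entropy within $\varepsilon$, with probability at least $2/3$, for every $\rho$. Call $\alpha$ *non-polynomial* if $2\alpha\notin\mathbb N$ or $\alpha=1$.

**Theorem 1.1** (Entropy estimation from canonical purifications). *For each $\alpha>0$ there is $\varepsilon_\alpha>0$ such that the following hold for all $d\ge2$ and $0<\varepsilon\le\varepsilon_\alpha$, with constants depending only on $\alpha$.*

*(a) If $2\alpha\in\mathbb N$ and $\alpha\ne1$, then with $j=\lceil\alpha\rceil$,*
$$\mathsf N^{\mathrm R}_\alpha=\Theta\Big(\frac{d^{2-2/j}}{\varepsilon^{2/j}}+\frac V{\varepsilon^2}\Big).$$
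*Also, $\mathsf N^{\mathrm T}_{1/2}=\Theta(d/\varepsilon^2)$.*

*(b) If $\alpha$ is non-polynomial, set*
$$Q=\frac{d^{\max\{2,1+1/\alpha\}}}{\varepsilon^{1/\alpha}\log^4d},\qquad\kappa=\max\{1,\varepsilon^{1/\alpha}\log^4d\}.$$
*Then*
$$\Omega\Big(\frac Q\kappa+\frac V{\varepsilon^2}\Big)\le\mathsf N^{\mathrm R}_\alpha\le O\Big(Q+\frac V{\varepsilon^2}\Big).$$
*If moreover $\alpha<1$, then $\mathsf N^{\mathrm T}_\alpha=\Theta(Q+d^{2-2\alpha}/\varepsilon^2)$.*

The only gap is the factor $\kappa$ for Rényi entropy when $\varepsilon>\log^{-4\alpha}d$, which we leave open. We make no claim about running time. Table 1 compares the two inputs.

**Table 1.** Complexity of Rényi entropy estimation. The additive term $V/\varepsilon^2$ is omitted below the first row. Entries marked $*$ assume $\varepsilon\le\log^{-4\alpha}d$.

| Order | Samples of $\rho$ | Copies of $\lvert\sqrt\rho\rangle\!\rangle$ (this work) |
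|---|---|---|
| $\alpha=\frac12$ | $\widetilde\Theta(d^3/\varepsilon^2)$ [CW26, Wan26a] | $\Theta(d/\varepsilon^2)$ |
| $\alpha=j-\frac12$, $j\ge2$ | $\widetilde\Theta(d^2/\varepsilon^{1/\alpha})$ [CW26, Wan26a] | $\Theta(d^{2-2/j}/\varepsilon^{2/j})$ |
| Integer $\alpha\ge2$ | $\Theta(d^{2-2/\alpha}/\varepsilon^{2/\alpha})$ [AISW20] | $\Theta(d^{2-2/\alpha}/\varepsilon^{2/\alpha})$ |
| $\alpha=1$ | $\Theta(d^2/(\varepsilon\log^2d))^*$ [CGW26, Wan26a] | $\Theta(d^2/(\varepsilon\log^4d))^*$ |
| $2\alpha\notin\mathbb N$ | $\widetilde\Theta(Q)$ [CW26, Wan26a] | $\Theta(Q)^*$ |

### 1.1 Techniques

**Notation and facts.** Throughout, $p=2\alpha$, and $C$ denotes a constant that depends only on $\alpha$ and may change between occurrences. We write $\|\cdot\|_q$ for Schatten norms and $\|\cdot\|$ for the operator norm. The matrix $Z$ has independent standard complex Gaussian entries. Hölder's inequality and monotonicity of norms give, with $\operatorname{tr}\rho^0=d$,

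$$F\ge\min\{1,d^{1-\alpha}\},\qquad\operatorname{tr}\rho^e\le d^{(1-e/\alpha)_+}F^{e/\alpha}\quad(e\ge0).\tag{1}$$

Let $g(z)=z^p$ for $\alpha\neq1$ and $g(z)=z^2\log z$ for $\alpha=1$, with principal branches. For non-polynomial $\alpha$,

$$g(-t+i0)-g(-t-i0)=2\pi i\,c_pt^p\quad(t>0),\tag{2}$$

where $c_p=\sin(\pi p)/\pi\ne0$ if $\alpha\ne1$, and $c_p=1$ if $\alpha=1$.

For $X\in\mathbb C^{d\times d}$, the coherent state $|\mathsf c_X\rangle=e^{-\|X\|_2^2/2}\bigoplus_{k\ge0}|X\rangle\!\rangle^{\otimes k}/\sqrt{k!}$ satisfies

$$\langle\mathsf c_X|\mathsf c_Y\rangle=\exp\big(\operatorname{tr}(X^\dagger Y)-\tfrac12\|X\|_2^2-\tfrac12\|Y\|_2^2\big).\tag{3}$$

For Hermitian $X,Y$ this equals $e^{-\|X-Y\|_2^2/2}$. We use three standard properties.

**Fact 1.2.**

1. Measuring $k$ turns $|\mathsf c_X\rangle$ into $\mathrm{Poisson}(\|X\|_2^2)$ copies of $|X\rangle\!\rangle/\|X\|_2$.
2. Let $A=\sqrt{n\rho}$ and $X=e^{i\phi}A$ with $\phi$ uniform. Then $\mathrm{Poisson}(2n)$ copies of $|\sqrt\rho\rangle\!\rangle$ form the mixture of the states $|\mathsf c_{\sqrt2X}\rangle$. By (3), $|\mathsf c_{\sqrt2X}\rangle\mapsto|\mathsf c_X\rangle^{\otimes2}$ is an isometry. So $200n$ copies yield $|\mathsf c_X\rangle^{\otimes2}$, with $\phi$ unknown, except with probability $0.01$.
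3. The heterodyne POVM $\pi^{-d^2}|\mathsf c_Y\rangle\langle\mathsf c_Y|\,\mathrm dY$ applied to $|\mathsf c_X\rangle$ has outcome $Y=X+Z$.

**The case of half-integer $\alpha$.** For $M=\sqrt\rho$ and $p=2j-1$, we have $F=\operatorname{tr}((MM^\dagger)^{j-1}M)$. We measure the normally ordered operator with this symbol. Its noise enters either the factors $M$ or the factors $M^\dagger$, but never both at once. The variance therefore behaves as for a polynomial of degree $j$.

**The case of non-polynomial $\alpha$.** Heterodyne detection is the Poissonized form of Hayashi's measurement [Hay98], which [CW26] also uses. Their estimator is built from the singular values of the outcome. Ours is built from its complex eigenvalues, because $\operatorname{tr}f(X+Z)$ is an unbiased estimate of $\operatorname{tr}f(X)$ for entire $f$ of moderate growth.

**The lower bounds.** Following [Wan26a], we hide moment-matched eigenvalues in Haar-random directions. A flat background no longer hides them, since its canonical purification is a known pure state that can be projected out. We use a Gaussian random background instead.

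The main tool is Lemma 4.4. It bounds the trace distance between mixtures of coherent states by an integral of the classical Mehler kernel. The bound gains a further factor when the mixtures are mirror images of each other, and this factor produces the ceiling in $j=\lceil\alpha\rceil$.

### 1.2 Related work

Nearly quadratic lower bounds for samples of $\rho$ were also proved in [FOW26]. Purifications with a small ancilla are known to help single-copy measurements [LGDC24], whereas we allow all measurements.

The upper bound at $\alpha=\frac12$ is folklore, since $|\sqrt\rho\rangle\!\rangle$ has overlap $F/\sqrt d$ with the maximally entangled state. In matrix streaming, positivity similarly makes odd Schatten norms easier to estimate [BCK+18].

Approximation combined with moment matching is a standard approach to nonsmooth functionals [LNS99, JVHW15, WY16]. The priors in Lemma 4.6 are a small variant of those in [Wan26b, Lemma 3.1]. The approximant in Lemma 3.2 is a classical construction going back to Bernstein (see [Gan02]).

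## 2 Rényi and Tsallis Entropy with Half-Integer $\alpha$

**Theorem 2.1.** *The upper bounds in Theorem 1.1(a) hold.*

For integer $\alpha$ this follows from [AISW20]. So let $p=2j-1$.

### 2.1 The estimator

Put $\Phi(Y,X)=\operatorname{tr}((XY^\dagger)^{j-1}X)$. Replace the entries of $X$ by annihilation operators and those of $\overline Y$ by creation operators, with the latter on the left. The resulting operator $\widehat\Phi$ satisfies

$$\langle\mathsf c_Y|\widehat\Phi|\mathsf c_X\rangle=\Phi(Y,X)\langle\mathsf c_Y|\mathsf c_X\rangle.\tag{4}$$

**Algorithm 1.**

1. Prepare $|\mathsf c_X\rangle^{\otimes2}$ with $X=e^{i\phi}A$ and $A=\sqrt{n\rho}$.
2. Measure $(\widehat\Phi+\widehat\Phi^\dagger)/2$ on the first state and $(\widehat\Phi-\widehat\Phi^\dagger)/(2i)$ on the second, obtaining $\xi_1$ and $\xi_2$.
3. Return $\widehat F=|\xi_1+i\xi_2|/n^\alpha$.

To make the observables bounded, compress them to a large finite particle number. On the $k$-particle space, $\widehat\Phi$ has norm polynomial in $k$, and $k$ is Poisson. Hence the first two moments converge, uniformly in $\rho$ and $\phi$, as the cutoff grows. We may therefore ignore the cutoff.

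### 2.2 Main proof

**Lemma 2.2.** *We have*
$$\mathbb E|\widehat F-F|^2\le C\max\ n^{-k}\prod_{i=1}^k\operatorname{tr}\rho^{e_i}.$$
*The maximum is over $1\le k\le j$ and integers $e_i\ge0$ with sum $p-k$, at most one of which is zero.*

*Proof of Theorem 2.1.* For $\alpha=\frac12$ the bound is $Cd/n$. Since $F\ge1$, $n=O(d/\varepsilon^2)$ suffices for both entropies.

Let $j\ge2$. By (1), $\prod_i\operatorname{tr}\rho^{e_i}\le F^2d^{\,b}$, where
$$b=k(1-1/\alpha)+\sum_i(1-e_i/\alpha)_+.$$
Let $\ell$ be the affine function with $\ell(1)=1-1/\alpha$ and $\ell(j)=2j-2$. Its slope is $\frac{2\alpha-2+1/\alpha}{\alpha-1/2}\ge2-1/\alpha$. We check that $b\le\ell(k)$.

- If $k=1$, then $e_1\ge\alpha$ and $b=\ell(1)$.
- If all $e_i\le\alpha$, then $b=2k-2$. This is at most $\ell(k)$ at $k=1$ and at $k=j$, hence in between.
- Suppose $k\ge2$ and some $e_i>\alpha$. Among the other exponents, all but at most one are at least $1$. So
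$$b\le1+(k-1)(2-2/\alpha)\le\ell(1)+(k-1)(2-1/\alpha)\le\ell(k).$$

Take $n=C_0(d^{2-2/j}\varepsilon^{-2/j}+V\varepsilon^{-2})$ with $C_0\ge1$. Then $n^k\ge C_0d^{\ell(k)}/\varepsilon^2$ for $k=1$ and $k=j$, and so for all $k$ in between. Thus $\mathbb E|\widehat F-F|^2\le C\varepsilon^2F^2/C_0$. For large $C_0$, Markov's inequality shows that $\log(\widehat F)/(1-\alpha)$ has error at most $\varepsilon$ with probability at least $0.9$. ∎

### 2.3 Proof of Lemma 2.2

Let $\mu=\Phi(X,X)=e^{i\phi}n^\alpha F$. The parallelogram law, Fact 1.2(3) and (4) give

$$\begin{aligned}2\,\mathbb E|\xi_1+i\xi_2-\mu|^2&=\|(\widehat\Phi-\mu)\mathsf c_X\|^2+\|(\widehat\Phi^\dagger-\bar\mu)\mathsf c_X\|^2\\&=\mathbb E|\Phi(X+Z,X)-\mu|^2+\mathbb E|\Phi(X,X+Z)-\mu|^2.\end{aligned}$$

Expand the two differences. Up to a phase, and after replacing $Z^\dagger$ by the equally distributed $Z$, each of the $O(1)$ terms has the form
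$$\operatorname{tr}(ZA^{e_1}\cdots ZA^{e_k}),\qquad1\le k\le j,\qquad\textstyle\sum_ie_i=p-k.$$
The cyclic word $(XY^\dagger)^{j-1}X$ has only one pair of equal neighbours, so at most one $e_i$ is zero.

Such a term equals $\langle\mathcal T,Z^{\otimes k}\rangle$ for a tensor $\mathcal T$ with $\|\mathcal T\|^2=\prod_i\|A^{e_i}\|_2^2$. By Wick's formula, its second moment is at most
$$k!\,\|\mathcal T\|^2=k!\,n^{p-k}\prod_i\operatorname{tr}\rho^{e_i}.$$
Dividing by $n^p$ proves the lemma. ∎

## 3 Rényi and Tsallis Entropy with Non-Polynomial $\alpha$

**Theorem 3.1.** *The upper bounds in Theorem 1.1(b) hold.*

### 3.1 The estimator

We need an entire function that is close to $g$ near the positive axis.

**Lemma 3.2.** *For $z\notin(-\infty,0]$, let*
$$\mathcal R(z)=\cos(\sqrt z)\int_0^\infty\frac{c_pt^p}{(t+z)\cosh\sqrt t}\,\mathrm dt.$$
*Then $g+\mathcal R$ extends to an entire function, and $|\mathcal R(z)|\le Ce^{|\operatorname{Im}\sqrt z|}$.*

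Set
$$K=1+\frac{\log d}{64},\qquad\Lambda=\frac{\sqrt d}{K^2},\qquad g_n(z)=n^\alpha g(z/\sqrt n),\qquad f(z)=g_n(z)+\Lambda^p\mathcal R(z/\Lambda).$$
The function $f$ is entire, because $g_n(z)-\Lambda^pg(z/\Lambda)$ is a polynomial.

**Algorithm 2.**

1. Prepare $|\mathsf c_X\rangle^{\otimes2}$ with $X=e^{i\phi}A$ and $A=\sqrt{n\rho}$.
2. Apply the heterodyne POVM to both states, obtaining $Y_1$ and $Y_2$.
3. Set $Y=e^{-i\arg\operatorname{tr}Y_1}Y_2$.
4. If $\alpha\ne1$, return $\widehat F=|\operatorname{tr}f(Y)|/n^\alpha$. If $\alpha=1$, return $\widehat{\mathrm S}=-\frac2n\operatorname{Re}\operatorname{tr}f(Y)$.

### 3.2 Main proof

Define
$$\Sigma=\begin{cases}0,&\alpha<1/2,\\ n\log^2d,&\alpha=1,\\ \operatorname{tr}A^{2p-2}=n^{p-1}\operatorname{tr}\rho^{2\alpha-1},&\text{otherwise.}\end{cases}$$
Let $b_n=\log n$ if $\alpha=1$, and $b_n=1$ otherwise.

**Lemma 3.3** (Mean and variance). *Let $n\ge36d$, $|\delta|\le5\sqrt{d/n}$ and $Y=e^{i\delta}A+Z$. Then $\operatorname{tr}f(Y)$ has mean $\operatorname{tr}f(e^{i\delta}A)$ and variance $O(\Sigma+b_n^2d^{p+1/2})$.*

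*Proof of Theorem 3.1.* Let $n$ be a large constant times the claimed bound. In particular, $n\ge36d$ and $n\ge d^2/\log^4d$.

We have $\operatorname{tr}A\ge\sqrt n$, and $|\operatorname{tr}Y_1-e^{i\phi}\operatorname{tr}A|\le3\sqrt d$ except with probability $e^{-9}$. Condition on such a $Y_1$. Then $Y$ has the law in Lemma 3.3.

Every eigenvalue $a\le\sqrt n$ of $A$ satisfies
$$\big|\operatorname{Im}\sqrt{e^{i\delta}a/\Lambda}\big|=O(K(d/n)^{1/4})=O(1).$$
So Lemmas 3.2 and 3.3 and Chebyshev's inequality give, with probability at least $0.99$,

$$|\operatorname{tr}f(Y)-\operatorname{tr}g_n(e^{i\delta}A)|\le C\Big(\frac{d^{1+\alpha}}{\log^{4\alpha}d}+\sqrt\Sigma+b_nd^{\alpha+1/4}\Big).\tag{5}$$

Suppose $\alpha\ne1$. Then $|\operatorname{tr}g_n(e^{i\delta}A)|=n^\alpha F$, and the first term in (5) absorbs the last. Hence
$$|\widehat F-F|\le C\Big(\frac{d^{1+\alpha}}{(n\log^4d)^\alpha}+\mathbf 1_{\alpha>1/2}\sqrt{\frac{\operatorname{tr}\rho^{2\alpha-1}}n}\Big).$$
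By (1), $\operatorname{tr}\rho^{2\alpha-1}\le VF^2$ for $\alpha>\frac12$. Together with the lower bound on $F$ in (1), this makes the relative error an arbitrarily small multiple of $\varepsilon$, which proves the Rényi bound. For Tsallis entropy, use $\operatorname{tr}\rho^{2\alpha-1}\le d^{2-2\alpha}$ for $\frac12<\alpha<1$.

Suppose $\alpha=1$. Then $\operatorname{tr}g_n(e^{i\delta}A)=ne^{2i\delta}(i\delta-\mathrm S(\rho)/2)$, whose real part is $-n\mathrm S(\rho)/2+O(d\log d)$. Thus
$$|\widehat{\mathrm S}-\mathrm S(\rho)|\le C\Big(\frac{d^2}{n\log^4d}+\frac{\log d}{\sqrt n}+\frac{d^{5/4}\log n}n\Big).$$
Each term is at most $\varepsilon/3$. For the last one, note that $Q^{3/4}(V/\varepsilon^2)^{1/4}=\Omega((d^{5/4}/\varepsilon)^{1.1})$. ∎

### 3.3 Technical lemmas

#### 3.3.1 Proof of Lemma 3.2

For $\operatorname{Im}z>0$, rotate the path of integration to $t=ir$ with $r>0$. No pole is crossed, and $|ir+z|\ge r$. So the integral is bounded by
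$$\int_0^\infty\frac{|c_p|r^{p-1}}{|\cosh\sqrt{ir}|}\,\mathrm dr<\infty.$$
The lower half-plane is symmetric, and the bound on $\mathcal R$ follows.

By the residue theorem, the integral jumps by $-2\pi ic_pt^p/\cosh\sqrt t$ at $z=-t$. Since $\cos\sqrt{-t}=\cosh\sqrt t$, this cancels (2). Thus $g+\mathcal R$ is continuous across the cut and bounded near $0$, hence entire. ∎

#### 3.3.2 Proof of Lemma 3.3

We use the Crouzeix–Palencia theorem [CP17]: if $h$ is holomorphic near the numerical range of a matrix $Y$, then $\|h(Y)\|$ is at most $1+\sqrt2$ times the maximum of $|h|$ on that range.

The map $Z\mapsto\operatorname{tr}f(e^{i\delta}A+Z)$ is entire and grows at most exponentially. Monomials in the entries of $Z$ are orthogonal. This gives the stated mean and bounds the variance by the expected squared gradient, $\mathbb E\|f'(Y)\|_2^2$.

**Scalar bounds.** Put
$$W=Y-A,\qquad w=\|W\|+\sqrt d,\qquad B=b_ne^{\sqrt{2w/\Lambda}}.$$
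The numerical range of $Y$ lies in the convex set $\mathcal D$ of points within distance $w$ of $[0,\sqrt n]$.

We have $2(\operatorname{Im}\sqrt z)^2=|z|-\operatorname{Re}z\le2\operatorname{dist}(z,[0,\infty))$ and $\Lambda\le w$. So $|f-g_n|\le CBw^p$ within distance $w$ of $\mathcal D$. Also $|g_n(z)|\le CBw^p$ for $|z|\le5w$.

Apply Cauchy's estimate on the disc of radius $w$ about $z\in\mathcal D$. If $|z|\le4w$, apply it to $f$. Otherwise the disc avoids the cut, and we apply it to $f-g_n$. This gives

$$|f^{(k)}(z)|\le CBw^{p-k}+\mathbf 1_{|z|>4w}|g_n^{(k)}(z)|\qquad(z\in\mathcal D,\ k=1,2).\tag{6}$$

We claim that

$$\|f'(Y)\|_2^2\le C(\Sigma+dB^2w^{2p-2}).\tag{7}$$

**The case $p\le2$.** Let $v_i$ be an orthonormal eigenbasis of $A$ with eigenvalues $a_i$, and let $h_i(z)=(f'(z)-f'(a_i))/(z-a_i)$. Then
$$f'(Y)v_i=f'(a_i)v_i+h_i(Y)Wv_i.$$
On $\mathcal D$, (6) gives $|h_i|\le\max_{\mathcal D}|f''|\le CBw^{p-2}$. So the last vector has norm at most $CBw^{p-1}$.

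Also by (6), $\sum_i|f'(a_i)|^2\le C(\Sigma+dB^2w^{2p-2})$. For $\alpha=1$ this uses $\operatorname{tr}(\rho\log^2\rho)=O(\log^2d)$. Summing over $i$ proves (7).

**The case $p>2$.** Put $v=2wB^{1/(p-1)}$, $Y_v=Y+vI$ and $A_v=A+vI$. On $\mathcal D$ we have $\operatorname{Re}(z+v)\ge v/2$, so (6) gives $|f'(z)|\le C|z+v|^{p-1}$. Applying [CP17] to $f'(z)/(z+v)^{p-1}$ yields
$$\|f'(Y)\|_2\le C\|Y_v^{p-1}\|_2.$$

The same theorem gives $\|Y_v^{it}\|\le3e^{\pi|t|/2}$ for real $t$, and clearly $\|Y_vA_v^{-1}\|\le2$. The three-lines theorem for $\zeta\mapsto e^{\zeta^2}Y_v^\zeta A_v^{-\zeta}$ therefore gives $\|Y_v^\theta A_v^{-\theta}\|\le C$ for $0\le\theta\le1$. With $q=\lceil p-1\rceil$ and $\theta=(p-1)/q$, Hölder's inequality gives
$$\|Y_v^{p-1}\|_2^2\le\|Y_v^\theta\|_{2q}^{2q}\le C\operatorname{tr}A_v^{2p-2}\le C(\Sigma+dv^{2p-2}).$$
This is (7).

**Averaging.** Let $\xi=w/\sqrt d$. Then $1\le\xi\le6+\|Z\|/\sqrt d$, and $\Pr[\|Z\|>2\sqrt d+t]\le e^{-t^2}$ by [AS17, Proposition 6.33]. Since $1\le K=O(\sqrt d)$,
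$$\mathbb E[B^2w^{2p-2}]\le Cb_n^2d^{p-1}\,\mathbb Ee^{4K\xi}\le Cb_n^2d^{p-1}e^{32K}\le Cb_n^2d^{p-1/2}.$$
Substituting into (7) completes the proof. ∎

## 4 Lower Bounds

**Theorem 4.1.** *The lower bounds in Theorem 1.1 hold.*

### 4.1 The hard instances

Let $m=\lfloor d/3\rfloor\ge12$. The parameters are integers $1\le r,h\le m$, reals $T>0$ and $0<\sigma\le1/4$, and distributions $\nu_0,\nu_1$ on $[0,L]$. We put $\beta=\sigma\sqrt m$ and require $L\ge4\beta$.

For $b\in\{0,1\}$, define the random $d\times d$ Hermitian matrix

$$X_b=\sqrt{T/h}\,I_h\ \oplus\ U\big(\operatorname{diag}(y_1,\dots,y_r)\oplus(4\beta I_m+\sigma G)\big)U^\dagger\ \oplus\ 0.$$

Here $y_i\sim\nu_b$, the unitary $U$ is Haar-random on $\mathbb C^{r+m}$, and $G$ has density proportional to $e^{-\operatorname{tr}G^2/2}$ on Hermitian $m\times m$ matrices. All are independent. Let $\omega_b=\mathbb E|\mathsf c_{X_b}\rangle\langle\mathsf c_{X_b}|$.

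**Lemma 4.2** (Indistinguishability). *Suppose that $\nu_0$ and $\nu_1$ have equal moments of all orders below $J$, and that $\eta:=40L^2/(\sigma m)\le1/4$. Then*
$$\|\omega_0-\omega_1\|_1\le11\,r\,\eta^{J/2}.$$
*If $\nu_1$ is the reflection of $\nu_0$ about $4\beta$, the right side can be multiplied by $\sqrt{2\sigma}$.*

The proof is in Section 4.3.

**Lemma 4.3** (Concentration). *There are numbers $t_0,t_1$ with*
$$\Gamma:=|t_0-t_1|=r\,|\mathbb E_{\nu_0}g-\mathbb E_{\nu_1}g|$$
*such that, with probability at least $0.97$, we have $\|G\|\le3\sqrt m$, $X_b\succeq0$ and*
$$|\operatorname{tr}g(X_b)-t_b|\le\mathcal E:=10\max_{a\in\{0,1\}}\sqrt{r\,\mathbb E_{\nu_a}g^2}+10\beta\max_{[\beta,7\beta]}|g'|.$$
*For $\alpha\ne1$, also $0\le t_b\le T^\alpha h^{1-\alpha}+r\,\mathbb E_{\nu_b}g+m(7\beta)^p$.*

*Proof.* We have $\|G\|\le3\sqrt m$ except with probability $2e^{-m/2}$ [AS17, Chapter 6]. In that case the spectrum of $4\beta I+\sigma G$ lies in $[\beta,7\beta]$.

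Let $\tilde g$ be $g$ with its argument clipped to this interval, and put
$$t_b=h\,g(\sqrt{T/h})+r\,\mathbb E_{\nu_b}g+\mathbb E\operatorname{tr}\tilde g(4\beta I+\sigma G).$$
By the Hoffman–Wielandt inequality, the last trace is a Lipschitz function of $G$ with constant $\beta\max_{[\beta,7\beta]}|g'|$. By the Gaussian Poincaré inequality, this constant bounds its standard deviation. Apply Chebyshev's inequality to this trace and to $\sum_ig(y_i)$. ∎

### 4.2 Main proof

*Proof of Theorem 4.1.* Lemma 4.7 below gives the second term of each lower bound. It gives the whole bound when $\alpha=\frac12$ or $d$ is bounded. We may therefore assume that $d\ge C_*$ and that the first term exceeds $C_*$ times the second, where the constant $C_*$ is chosen last.

We will choose $T$ of the order of the first term. Then $T$ is at least the second term, and in particular $T\ge\varepsilon^{-2}\ge400$. We will also ensure $\|\omega_0-\omega_1\|_1\le0.1$, so that no measurement guesses a uniform $b$ with probability above $0.525$.

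**The reduction.** Suppose an estimator uses at most $T/2$ copies. Let $\tau=\|X_b\|_2^2\ge T$. By Fact 1.2(1), $|\mathsf c_{X_b}\rangle$ yields $\hat\tau$ copies of $|X_b\rangle\!\rangle/\sqrt\tau$. With probability at least $0.99$ we have $|\hat\tau-\tau|\le10\sqrt\tau$, and then $\hat\tau\ge T/2$.

When $X_b\succeq0$, these copies are canonical purifications of $\rho=X_b^2/\tau$, and
$$\operatorname{tr}g(X_b)=\begin{cases}\tau^\alpha F,&\alpha\ne1,\\ \frac\tau2(\log\tau-\mathrm S(\rho)),&\alpha=1.\end{cases}$$
Run the estimator, and substitute its output and $\hat\tau$ into this formula. We show that the result is within $\Gamma/3$ of $t_b$ with probability above $0.6$, which is a contradiction.

For Rényi entropy with $\alpha\ne1$, the substitution has relative error $O(\varepsilon+T^{-1/2})=O(\varepsilon)$. In that case it suffices to make

$$(\mathcal E+\varepsilon\max_bt_b)/\Gamma\tag{8}$$

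smaller than a given constant.

**Part (a).** Here $p\ge3$ is an integer. Put mass $2^{1-p}\binom pi$ at $8\beta i/p$ for $0\le i\le p$. Let $\nu_0$ consist of the masses with even $i$, and $\nu_1$ of those with odd $i$.

The signed measure $\nu_0-\nu_1$ is a $p$-th finite difference. So the moments below $p$ agree, and the $p$-th moments differ by $\Theta(\beta^p)$. For odd $p$, the two distributions are reflections of each other about $4\beta$.

Choose
$$r=\lceil C_1\varepsilon m\rceil,\qquad\sigma=c\,r^{-1/j},\qquad L=8\beta,\qquad h=m,\qquad T=m\beta^2.$$
For small $\varepsilon_\alpha$ we have $r\le m$. Since $\eta=2560\sigma$, Lemma 4.2 gives the bound $Cr\sigma^{p/2}$ for even $p$ and $Cr\sigma^{(p+1)/2}$ for odd $p$. Both equal $Cr\sigma^j=Cc^j$, which is at most $0.1$ for small $c$.

Moreover, $\Gamma=\Theta(r\beta^p)$, $\mathcal E=O(\sqrt r\beta^p)$ and $t_b=O(m\beta^p)$. So (8) is $O(r^{-1/2}+1/C_1)$. Our assumption on the two terms gives $(\varepsilon d)^{2-2/j}\ge C_*$. Thus (8) is small when $C_1$ and $C_*$ are large. Finally,
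$$T=\sigma^2m^2=\Theta(d^{2-2/j}/\varepsilon^{2/j}).$$

**Part (b).** Let $c\le1/2560$ be a small constant. Take $\sigma=c/\kappa$ for Rényi entropy and $\sigma=c$ for Tsallis entropy. Set
$$r=m,\qquad J=\lceil\log_2(110d)\rceil,\qquad L^2=\frac{\sigma m}{160},\qquad\lambda=\frac L{J^2}.$$
Let $\nu_b$ be the distribution $\mu_b$ of Lemma 4.6, scaled by $\lambda$. Then $L\ge4\beta$ and $\eta=1/4$, so $\|\omega_0-\omega_1\|_1\le11m2^{-J}\le0.1$.

Take $h=1$ for $\alpha\le1$ and $h=m$ for $\alpha>1$, and define $T$ by
$$\varepsilon\,T^\alpha h^{1-\alpha}=c^\alpha m\lambda^p.$$
This gives $T=\Theta(c\sigma Q)$, which has the required order.

By Lemma 4.6 and $\beta\le J^2\lambda$,
$$\Gamma=\Omega(m\lambda^p),\qquad\mathcal E=O\big((\sqrt m+J^{2p})\lambda^p\log d\big)=o(\Gamma)\quad(d\to\infty).$$
For $\alpha=1$ we used $g(\lambda x)=\lambda^2g(x)+\lambda^2x^2\log\lambda$, the equality of second moments, and $1\le\lambda,\beta\le d$ for large $d$. It remains to bound the error of the substitution.

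- *Rényi entropy, $\alpha\ne1$.* The choice of $\kappa$ gives $\varepsilon(\beta/\lambda)^p=(160\sigma J^4\varepsilon^{1/\alpha})^\alpha=O(c^\alpha)$. Hence $\varepsilon t_b=O((c^\alpha+\varepsilon)m\lambda^p)$, and (8) is small.

- *Tsallis entropy, $\alpha<1$.* We have $\tau\le T+O(m^2)\le2T$ for large $d$. Since $F\le d^{1-\alpha}$ and $T\ge d^{2-2\alpha}/\varepsilon^2$, the error is
$$O\big(T^\alpha(\varepsilon+F/\sqrt T)\big)=O(\varepsilon T^\alpha)=O(c^\alpha m\lambda^p).$$

- *Von Neumann entropy.* By Markov's inequality, $\tau=O(T+m\lambda^2+m\beta^2)$ with probability at least $0.99$. As in the first item, $\varepsilon\tau=O((c+\varepsilon)m\lambda^2)$. The bounds $\log^2d/\varepsilon^2\le T\le d^2/\varepsilon$ imply $1/\varepsilon\le d^2$, so $\log\tau=O(\log d)$. The error is therefore $O(\varepsilon\tau+\sqrt\tau\log d)=O(\varepsilon\tau)$.

In each case the total error is below $\Gamma/3$ once $c$ and $\varepsilon_\alpha$ are small and $C_*$ is large. The events used above hold together with probability at least $2/3-0.05>0.6$. ∎

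### 4.3 Proof of indistinguishability

For $|s|<1$, the Mehler kernel on $\mathbb R^N$ is
$$\mathcal M_s(x,y)=(1-s^2)^{-N/2}\exp\frac{2s\langle x,y\rangle-s^2(|x|^2+|y|^2)}{2(1-s^2)}.$$
It is the density of a pair of $s$-correlated standard Gaussian vectors with respect to $\gamma\otimes\gamma$, where $\gamma$ is the standard Gaussian measure.

#### 4.3.1 Trace distance bounds by the Mehler kernel

**Lemma 4.4.** *Let $\sigma>0$ and $s=2\sigma/\sqrt{1+4\sigma^2}$. Let $(\psi_x)_{x\in\mathbb R^N}$ be vectors with $\langle\psi_x|\psi_y\rangle=e^{-\sigma^2|x-y|^2/2}$. Let $\pi$ be a signed measure with $\int e^{|x|^2/4}\,\mathrm d|\pi|<\infty$, and put $\Delta=\int|\psi_x\rangle\langle\psi_x|\,\mathrm d\pi(x)$. Then*
$$\|\Delta\|_1^2\le\iint\mathcal M_s(x,y)\,\mathrm d\pi(x)\,\mathrm d\pi(y).$$
*If $\pi$ changes sign under $x\mapsto-x$, the right side can be multiplied by $s$.*

*Proof.* Write $s=2\theta/(1+\theta^2)$ with $0<\theta<1$, and let $a^2=(1+\theta^2)/(1-\theta^2)$. For $k\in\mathbb Z_{\ge0}^N$, let $H_k$ be the orthonormal Hermite polynomials of $L^2(\gamma)$. Put
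$$e_k(x)=a^{N/2}e^{-(a^2-1)|x|^2/4}H_k(ax),\qquad\lambda_k=(1-\theta^2)^{N/2}\theta^{|k|}.$$
The $e_k$ are orthonormal in $L^2(\gamma)$ and have parity $(-1)^{|k|}$. Also $\sum_k\lambda_k^2=1$.

Mehler's formula $\mathcal M_\theta(x,y)=\sum_k\theta^{|k|}H_k(x)H_k(y)$, evaluated at $(ax,ay)$, gives

$$\sqrt{\mathcal M_s(x,y)}=\sum_k\lambda_ke_k(x)e_k(y).\tag{9}$$

The measure $\mathcal M_s(x,\cdot)\gamma$ is Gaussian with mean $sx$ and covariance $(1-s^2)I$. So Parseval's identity gives
$$\sum_k\lambda_k^2e_k(x)e_k(y)=\int\sqrt{\mathcal M_s(x,z)\mathcal M_s(y,z)}\,\mathrm d\gamma(z)=e^{-\frac{s^2|x-y|^2}{8(1-s^2)}}=\langle\psi_x|\psi_y\rangle.$$
Up to an isometry, we may therefore take $\psi_x=(\lambda_ke_k(x))_k$. Then $\Delta_{kl}=\lambda_k\lambda_l\pi_{kl}$, where $\pi_{kl}=\int e_ke_l\,\mathrm d\pi$.

Squaring (9) and integrating gives
$$\iint\mathcal M_s\,\mathrm d\pi\,\mathrm d\pi=\sum_{k,l}\lambda_k\lambda_l\pi_{kl}^2.$$
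Fubini's theorem applies because $\sum_k\lambda_ke_k(x)^2$ is at most a constant times $e^{|x|^2/4}$.

We now bound the trace norm by the Bures $\chi^2$ form, as in [TKR+10]. For a Hermitian $P$ with $\|P\|\le1$, we have $\sum_{k,l}\frac{\lambda_k^2+\lambda_l^2}2|P_{kl}|^2\le1$. The Cauchy–Schwarz inequality gives
$$|\operatorname{tr}(P\Delta)|^2\le\sum_{k,l}\frac{2\lambda_k\lambda_l}{\lambda_k^2+\lambda_l^2}\cdot\lambda_k\lambda_l\pi_{kl}^2.$$
The fraction is at most $1$, which proves the first claim.

If $\pi$ is odd, then $\pi_{kl}=0$ unless $|k|-|l|$ is odd. For those pairs the fraction is at most $2\theta/(1+\theta^2)=s$. ∎

#### 4.3.2 One hidden eigenvalue

View the Hermitian $D\times D$ matrices as a Euclidean space with inner product $\operatorname{tr}(XY)$. For a unit vector $u$, let $G_u$ be a standard Gaussian in the subspace of matrices supported on $u^\perp$.

**Lemma 4.5.** *Let $D\ge5$ and $0<s\le1/2$. Let $(u,G_u)$ and $(u',G'_{u'})$ be independent, with $u,u'$ uniform on the unit sphere of $\mathbb C^D$. Then*
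$$\mathcal H(x,x')=\mathbb E\,\mathcal M_s(xuu^\dagger+G_u,\ x'u'u'^\dagger+G'_{u'})$$
*extends to an entire function on $\mathbb C^2$. It satisfies $|\mathcal H|\le7$ whenever $|x|,|x'|\le R:=\sqrt{D/(20s)}$.*

*Proof.* Fix $u,u'$ with $t=|\langle u,u'\rangle|^2\in(0,1)$. Let $E_u=\{uz^\dagger+zu^\dagger:z\in\mathbb C^D\}$, the orthogonal complement of the space containing $G_u$.

Averaging over $G_u$ and $G'_{u'}$ takes the marginal of the correlated Gaussian pair on $E_u\times E_{u'}$. Choose orthonormal bases of these spaces with $\langle f_k,f'_l\rangle=\varrho_l\delta_{kl}$. The marginal density is then a product of one-dimensional kernels $\mathcal M_{s\varrho_l}$.

To find the bases, let $S=\operatorname{span}(u,u')$. Let $v,v'\in S$ be unit vectors orthogonal to $u,u'$, respectively. The $2D-1$ directions form three groups.

- The matrices $uz^\dagger+zu^\dagger$ with $z\perp S$, and their counterparts for $u'$, give $2(D-2)$ directions with $\varrho=\sqrt t$. The matrices $uu^\dagger$ and $u'u'^\dagger$ have no component in them.
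- The matrices on $S$ orthogonal to both $vv^\dagger$ and $v'v'^\dagger$ form a common plane, with $\varrho=1$. Since $uu^\dagger-u'u'^\dagger=v'v'^\dagger-vv^\dagger$, the matrices $uu^\dagger$ and $u'u'^\dagger$ have the same projection onto it.
- The last pair is $f=(v'v'^\dagger-t\,vv^\dagger)/\sqrt{1-t^2}$ and $f'=(vv^\dagger-t\,v'v'^\dagger)/\sqrt{1-t^2}$, with $\varrho=-t$. Here $\langle uu^\dagger,f\rangle=\langle u'u'^\dagger,f'\rangle=\sqrt{1-a}$, where $a=2t/(1+t)$.

The common projection in the second group thus has squared norm $a$. The expectation given $u,u'$ is
$$\frac{\exp\big(A_txx'-B_t(x^2+x'^2)\big)}{(1-s^2t)^{D-2}(1-s^2)\sqrt{1-s^2t^2}},$$
where
$$A_t=\frac{sa}{1-s^2}-\frac{st(1-a)}{1-s^2t^2},\qquad B_t=\frac{s^2a}{2(1-s^2)}+\frac{s^2t^2(1-a)}{2(1-s^2t^2)}.$$
Since $a\le2t$ and $s\le1/2$, we have $|A_t|\le3st$ and $0\le B_t\le st$. So $\mathcal H$ is entire. For $|x|,|x'|\le R$, the exponent has modulus at most $5stR^2=Dt/4$.

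Finally, $t$ has density $(D-1)(1-t)^{D-2}$, and $\frac{1-t}{1-s^2t}\le1-(1-s^2)t\le e^{-3t/4}$. Therefore
$$|\mathcal H|\le(4/3)^{3/2}(D-1)\int_0^\infty e^{-(D-3)t/2}\,\mathrm dt\le7.\qquad∎$$

#### 4.3.3 Proof of Lemma 4.2

Change the laws of $y_1,\dots,y_r$ from $\nu_0$ to $\nu_1$ one at a time. At step $i$, condition on $y_l$ and on the $l$-th column of $U$, for all $l\le r$ with $l\ne i$. By convexity, it suffices to bound the conditional trace distance.

The conditioned matrix has the form
$$X_*+\sigma(xuu^\dagger+G_u),\qquad x=(y_i-4\beta)/\sigma.$$
Here $X_*$ is a fixed Hermitian matrix, and $u$ is uniform in a fixed subspace of dimension $D=m+1$. By (3), the corresponding coherent states have the inner products required in Lemma 4.4, with $s\le2\sigma\le1/2$.

Let $\pi$ be the difference of the two laws of $xuu^\dagger+G_u$. It satisfies the integrability condition of Lemma 4.4. Let $\mu$ be the difference of the two laws of $x$. The squared trace distance of this step is at most $\iint\mathcal H\,\mathrm d\mu\,\mathrm d\mu$.

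By Lemma 4.5 and Cauchy's estimate, the coefficient of $x^kx'^l$ in $\mathcal H$ has modulus at most $7R^{-k-l}$. On the support of $\mu$,
$$\frac{x^2}{R^2}\le\frac{20sL^2}{\sigma^2D}\le\eta.$$
The moments of $\mu$ below order $J$ vanish, so
$$\iint\mathcal H\,\mathrm d\mu\,\mathrm d\mu\le7\Big(2\sum_{k\ge J}\eta^{k/2}\Big)^2\le112\,\eta^J.$$
Taking square roots and summing over the $r$ steps gives the first claim.

In the reflected case, $\mu$ is odd and $G_u$ is symmetric. So $\pi$ is odd, and Lemma 4.4 supplies the extra factor $\sqrt s\le\sqrt{2\sigma}$. ∎

### 4.4 Technical lemmas

#### 4.4.1 Moment matching

**Lemma 4.6** (cf. [Wan26b, Lemma 3.1]). *Let $\alpha$ be non-polynomial. For every $J\ge2$ there are distributions $\mu_0,\mu_1$ on $[0,J^2]$ with equal moments up to order $J$ such that, uniformly in $J$,*
$$\mathbb E_{\mu_b}x^{2p+1}=O(1),\qquad|\mathbb E_{\mu_0}g-\mathbb E_{\mu_1}g|=\Omega(1).$$

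*Proof.* Let $q=\lceil2p\rceil+2$. Use the nodes and weights
$$\mathcal X=\Big\{\frac l{q+1}:0\le l\le q\Big\}\cup\{1^2,\dots,J^2\},\qquad w(x)=\frac{(J!)^2}{\prod_{z\in\mathcal X\setminus\{x\}}(x-z)}.$$
These divided-difference weights annihilate polynomials of degree below $J+q$.

At nodes $x<1$ we have $|w(x)|=\Theta(1)$, because $\prod_{i\ge1}(1-x/i^2)>0$. At the other nodes,
$$|w(i^2)|=\frac{2(J!)^2}{(J-i)!(J+i)!}\prod_{l=1}^q\Big(i^2-\frac l{q+1}\Big)^{-1}=O(i^{-2q}).$$
So the positive and negative parts of $w$ have a common mass $\Theta(1)$ and bounded moments of order $2p+1$. Normalize them to obtain $\mu_0$ and $\mu_1$.

The sum $\sum_xw(x)g(x)$ is the sum of the residues of $(J!)^2g(z)/\prod_{x\in\mathcal X}(z-x)$ at the positive nodes. This function is integrable at $0$ and is $O(|z|^{-2})$ at infinity. Move the contour onto the negative axis and use (2):
$$\Big|\sum_xw(x)g(x)\Big|=|c_p|\int_0^\infty\frac{(J!)^2\,t^p}{\prod_{x\in\mathcal X}(t+x)}\,\mathrm dt\ge\frac{|c_p|\int_0^1t^p\,\mathrm dt}{2^{q+1}\prod_{i\ge1}(1+i^{-2})}.\qquad∎$$

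#### 4.4.2 Two-point bounds

The classical two-point examples (cf. [AOST17, JVHW15]) remain hard in our model.

**Lemma 4.7.** *For $d\ge2$ and $\varepsilon\le\varepsilon_\alpha$, we have $\mathsf N^{\mathrm R}_\alpha=\Omega(V/\varepsilon^2)$. For $\alpha<1$, also $\mathsf N^{\mathrm T}_\alpha=\Omega(d^{2-2\alpha}/\varepsilon^2)$, and both complexities are $\Omega(\varepsilon^{-1/\alpha})$.*

*Proof.* Consider diagonal states that are flat on two blocks, of sizes $1$ and $d-1$. Give mass $v\le1/2$ to the small block if $\alpha>1$, and to the large block otherwise. The canonical purifications for $v$ and $v'$ have overlap
$$\sqrt{vv'}+\sqrt{(1-v)(1-v')}\ge1-(\sqrt v-\sqrt{v'})^2.$$
Distinguishing them therefore takes $\Omega((\sqrt v-\sqrt{v'})^{-2})$ copies. For large $C$, each pair below has entropies more than $2\varepsilon$ apart.

- For Rényi entropy with $\alpha\ne1$ and large $d$, $F$ is proportional to $(v/v_0)^\alpha+(1-v)^\alpha$, where $v_0=(d-1)^{-|1-1/\alpha|}$. Take $v=v_0$ and $v'=(1+C\varepsilon)v_0$. For bounded $d$, use a qubit with $v=1/4$ and $v'=v+C\varepsilon$.
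- For Tsallis entropy, take $v=1/4$ and $v'=v+C\varepsilon/d^{1-\alpha}$. For von Neumann entropy, take $v=1/4$ and $v'=v+C\varepsilon/\log d$.
- For the last claim, use a qubit with $v=0$ and $v'=C\varepsilon^{1/\alpha}$. ∎
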